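# Unique-Games Hardness of Approximating Modular Circulation within $\lambda^{1/3-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the modular circulation problem of Dasler and Mount, one seeks a flow of minimum cost in a directed network that meets every vertex demand modulo an integer $\lambda$. They proved that the problem is NP-hard for $\lambda\ge3$ and gave an approximation factor linear in $\lambda$. We show that for every $\varepsilon>0$ and every sufficiently large fixed $\lambda$, approximating it within $\lambda^{1/3-\varepsilon}$ is Unique-Games-hard under randomized reductions. Given the recently announced proof of the Unique Games Conjecture, this factor cannot be achieved in polynomial time unless NP $\subseteq$ BPP. The bound holds for acyclic networks with maximum degree three, unit weights, and demands in $\{0,1\}$.

**Keywords:** Network flows and circulations, Fixed-charge flows, Hardness of approximation, Unique games

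## 1 Introduction

A minimum-cost circulation can be computed in polynomial time, but this changes when the demands only have to be met modulo an integer. Dasler and Mount [3] introduced the modular problem to model periodic traffic-light schedules, where the modulus is the length of the signal cycle. In this paper, we ask how quickly the approximation factor must grow with the modulus.

Let $\lambda\ge 2$ be an integer, and let $G=(V,E)$ be a directed graph with nonnegative edge *weights* $wt(e)$ and vertex *demands* $d(v)\in\mathbb Z_\lambda$. A *circulation with $\lambda$-modular demands*, or *$\lambda$-CMD*, is a function $f:E\to\{0,\dots,\lambda-1\}$ such that
$$f_{\rm in}(v)-f_{\rm out}(v)\equiv d(v)\pmod\lambda\qquad\text{for all } v\in V,$$
where $f_{\rm in}(v)$ and $f_{\rm out}(v)$ are the sums of $f$ over the edges entering and leaving $v$. Its *cost* is $\sum_e wt(e)f(e)$. The *$\lambda$-CMD problem* asks for a $\lambda$-CMD of least cost.

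The results of [3] are an exact algorithm for $\lambda=2$, NP-hardness for $\lambda\ge3$, and an approximation factor of $4(\lambda-1)$. To our knowledge, no inapproximability factor that grows with $\lambda$ has been published. We prove the following.

**Theorem 1.** *For every $\varepsilon>0$ and every sufficiently large fixed integer $\lambda$, approximating $\lambda$-CMD within a factor of $\lambda^{1/3-\varepsilon}$ is Unique-Games-hard under randomized polynomial-time reductions. This holds even for acyclic networks with maximum degree three, unit weights, and demands in $\{0,1\}$.*

A 2026 preprint [12] proves Khot's Unique Games Conjecture [7]. Combined with that result, Theorem 1 rules out a polynomial-time $\lambda^{1/3-\varepsilon}$-approximation unless NP $\subseteq$ BPP. Since $\lambda$ is fixed, this includes algorithms whose running-time exponent depends arbitrarily on $\lambda$. We do not prove a matching upper bound. Our networks need not be planar, so the theorem does not cover the street grids of [3].

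Section 2 discusses earlier work and the idea of the reduction, and Section 3 collects the tools we use. Section 4 turns a unique game into a layered graph. Section 5 turns this graph into an instance of $\lambda$-CMD, and Section 6 removes the weights and completes the proof.

## 2 Connection to Fixed-Charge Flows

Sending $x$ units against the direction of an edge of weight $w$ costs $(\lambda-x)w$. When $x$ is much smaller than $\lambda$, this is essentially a fixed charge of $\lambda w$. Modular circulation is therefore close to network design.

The linear upper bound reflects this connection. The support of a $\lambda$-CMD crosses every cut whose demand is nonzero modulo $\lambda$. The algorithm of Goemans and Williamson [6] finds a forest crossing all these cuts whose weight is at most twice the minimum, and routing on this forest gives a $2(\lambda-1)$-approximation. (We note this because, for $\lambda=2$, the merging procedure in the conference version of [3] is the greedy matching heuristic, whose ratio is unbounded [14]. The forest argument shows that the factor claimed there is nevertheless attainable.)

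The closest lower bounds are the Label-Cover hardness results for directed fixed-cost flow, due to Even, Kortsarz, and Slany [5] and Chakrabarty, Chekuri, Khanna, and Korula [2]. They give a factor of $2^{\log^{1-\varepsilon}|V|}$, assuming that NP has no quasi-polynomial-time algorithms. From [2] we take the basic layout, in which labels are purchasable edges (our *hubs*) joined by unit-capacity edges (our *links*).

The difficulty is that $\lambda$-CMD has no capacities. They can be simulated, but an unused link then has a cost, and its capacity can be violated for about $\lambda$ times that cost. We call this *forcing* the link.

The following informal calculation explains our approach. Let $g$ be the desired gap. The intended solution pays $O(1)$ per unit of flow and sends about $g$ units through each hub it buys. If there are $q$ links per unit of flow, an unused link may cost only $1/q$, so forcing one costs $\lambda/q$. With a single layer of links, we need $q\approx g^2$ to defeat a solution that buys $g$ times too many hubs on both sides. A forced link then carries $g$ units at $\lambda/g^3$ per unit, which limits $g$ to $\lambda^{1/4}$.

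We use many layers instead. For a small power $s$ of $\lambda$, layer $i$ has about $gs^i$ links per unit of flow. Its purpose is only to spread the flow, so that each hub after it holds at most about $g/s^i$ units. Links in later layers are cheaper to force, but less flow is available to push through each of them. Forcing now costs about $\lambda/g^2$ per unit in every layer, which permits $g\approx\lambda^{1/3}$.

This creates a new problem. The flow could gather in a small, poorly expanding part of the game and buy every hub there. The Small-Set Expansion Hypothesis [13] is the usual way to exclude such parts. We avoid it by building successive layers from random walks of rapidly increasing length. Whatever concentration the earlier layers produce is then invisible on the time scale of the next one (Lemma 4).

The test within a layer and its decoding are those of Khot, Kindler, Mossel, and O'Donnell [8]. Sparsifying a test by sampling goes back to Trevisan [16] (see also [9]), and layered constraint systems were used for a different purpose in [4].

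## 3 Preliminaries

A *unique game* consists of a loopless multigraph on a vertex set $U$, a label set $[r]$, and a permutation $\pi_{uv}=\pi_{vu}^{-1}$ of $[r]$ for each edge $uv$. A labeling $\ell:U\to[r]$ *satisfies* this edge if $\ell(v)=\pi_{uv}(\ell(u))$. The *value* of the game is the largest fraction of edges satisfied by one labeling.

Let $\mathrm{UG}(\delta)$ be the problem of distinguishing value at least $1-\delta$ from value at most $\delta$, with $r$ a constant. A problem is *Unique-Games-hard* if, for some $\delta>0$, $\mathrm{UG}(\delta)$ reduces to it for every fixed $r$. By [12, Theorem 1.1], for every $\delta\in(0,1/2)$ there is an $r$ for which $\mathrm{UG}(\delta)$ is NP-hard.

We may assume that the multigraph is regular, by the standard zig-zag construction [15]. Replace each vertex by one copy per incident edge, and place on these copies an expander of fixed degree whose nontrivial normalized eigenvalues are at most $\delta$ in absolute value. A new edge consists of an expander step, an old edge, and another expander step, and it inherits the permutation of the old edge. The value does not decrease. Conversely, in any labeling of the copies, the label distribution on the expander neighbors of a copy is on average within $\ell_2$-distance $\delta$ of the distribution on all copies of that vertex. Sampling labels from the latter distributions shows that the value increases by at most $2\delta$. From now on, all games are regular.

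Fix an integer $Q\ge2$ and $\rho\in(0,1)$, and let $X=U\times\mathbb Z_Q^r$. All inner products use the uniform probability measure. We use three symmetric Markov operators.

- $P$ is the random walk on $U$.
- $A$ is the walk on $X$ that moves from $(u,x)$ along a random edge $uv$ to $(v,y)$, where $y_{\pi_{uv}(j)}=x_j$ for all $j$.
- $N$ is the *noise operator*. It keeps each coordinate of $x$ independently with probability $\rho$ and otherwise resamples it uniformly.

The operator $N$ is positive semidefinite and commutes with $A$. For $F:X\to[0,1]$, write $F_u=F(u,\cdot)$ and $\bar F(u)=\mathbb E F_u$. Note that $\overline{AF}=P\bar F$.

For $\varphi:\mathbb Z_Q^r\to[0,1]$, let $\mathrm{Inf}_j^{\le b}(\varphi)$ be its Fourier weight on the characters that involve coordinate $j$ and at most $b$ coordinates in all. These *low-degree influences* are convex in $\varphi$, are each at most $1$, and sum to at most $b$.

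Mossel, O'Donnell, and Oleszkiewicz [10, Theorem 4.4] proved that for all $Q$, $\rho$, and $\gamma>0$ there are $\tau>0$ and $b$, independent of $r$, such that
$$\max_j \mathrm{Inf}_j^{\le b}(\varphi)\le\tau\quad\Longrightarrow\quad\langle\varphi,N\varphi\rangle\le\Gamma_\rho(\mathbb E\varphi)+\gamma. \tag{1}$$
Here $\Gamma_\rho(\mu)$ is the probability that two $\rho$-correlated standard Gaussians both lie in a given half-line of measure $\mu$. Gaussian hypercontractivity gives $\Gamma_\rho(\mu)\le\mu^{2/(1+\rho)}\le\mu^{2(1-\rho)}$ (see [11]). The decoding argument of [8] yields the following consequence.

**Lemma 1.** *For all $Q$, $\rho$, and $\eta>0$ there is $\delta_0>0$ with the following property. If the game has value at most $\delta_0$, then for all $F,F':X\to[0,1]$ and all integers $T\ge1$,*
$$\langle A^TF,\,NA^TF'\rangle\le\mathbb E_u\Big[\big(P^T\bar F(u)\cdot P^T\bar F'(u)\big)^{1-\rho}\Big]+\eta .$$

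*Proof.* Assume $\eta\le 1$, and take $\tau$ and $b$ from (1) with $\gamma=\eta^2/12$. Let $H=A^{T-1}F$. Call $u$ *influential* if $\mathrm{Inf}^{\le b}_{j_u}((AH)_u)>\tau$ for some coordinate $j_u$. Let $S_v=\{j:\mathrm{Inf}_j^{\le b}(H_v)\ge\tau/2\}$, so that $|S_v|\le2b/\tau$. By convexity, at least a $\tau/2$ fraction of the edges $uv$ at an influential vertex $u$ have $\pi_{uv}(j_u)\in S_v$.

Label each vertex $u$ independently, using $j_u$ with probability $1/2$ and a random element of $S_u$ otherwise. (Use any label if the choice is undefined.) If a $\theta$ fraction of the vertices are influential, this satisfies at least a $\theta\tau^2/(16b)$ fraction of the edges in expectation. Hence $\theta\le\eta/4$ when $\delta_0$ is small enough. The same holds for $F'$.

Now let $u$ be influential for neither function, and put $\alpha=P^T\bar F(u)$ and $\beta=P^T\bar F'(u)$. By Cauchy–Schwarz and (1),
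$$\langle(A^TF)_u,N(A^TF')_u\rangle\le\sqrt{(\alpha^{2(1-\rho)}+\gamma)(\beta^{2(1-\rho)}+\gamma)}\le(\alpha\beta)^{1-\rho}+\eta/2 .$$
The remaining vertices contribute at most $\eta/2$ to the average over $u$. ∎

Finally, we use three Chernoff bounds. Let $Y$ be a binomial random variable. If $\mathbb EY\le m$, then $\Pr[Y\ge 2m]\le e^{-m/3}$ and $\Pr[Y\ge2m+a]\le e^{-a}$ for all $a\ge 0$. If $\mathbb EY\ge4m$, then $\Pr[Y\le2m]\le e^{-m/2}$.

## 4 A Random Layered Graph

In this section we build a layered graph from a unique game. A nearly satisfiable game yields many link-disjoint paths through few hubs. For a game of small value, we show that flow has few ways to enter any small set of hubs.

### 4.1 Construction

Fix an integer $k\ge1$, and let
$$t=k+1,\qquad \rho=\frac1{2k+9},\qquad C=\frac8\rho,\qquad s=\big\lfloor\lambda^{1/(3k+11)}\big\rfloor .$$
We assume throughout that $\lambda$, and hence $s$, is sufficiently large in terms of $k$. In particular, $s\ge C^t$. For $0\le i\le t$, define
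$$g=s^k,\qquad D=s^{k+3},\qquad q_i=s^{k+5+i},\qquad Q=q_t,\qquad T_i=\lambda^{6i}.$$
Observe that $DQs=s^{3k+10}\le\lambda/s$. Lastly, let $\delta=\min(\delta_0,\lambda^{-6t-3})$, where $\delta_0$ comes from Lemma 1 with $\eta=1/\lambda$.

Let $\mathbf 1$ be the all-ones vector of $\mathbb Z_Q^r$. A *site* is a set of the form $\{(u,x+c\mathbf 1):c\in\mathbb Z_Q\}$. A *hub of level $i$* is a set of the form $\{(u,x+cq_i\mathbf 1):c\in\mathbb Z_Q\}$. In both cases we call $u$ the *location*. There are $n=|U|Q^{r-1}$ sites, and each splits into $q_i$ hubs of level $i$. Each site will supply $D$ units of flow, for a total of
$$\Phi=Dn.$$

For $1\le i\le t$, *layer $i$* consists of
$$M_i=\Phi q_iC^i\le\Phi q_is$$
directed *links*, all sampled independently. To sample one, choose a uniform point of $X$, take $2T_i$ steps of $A$, and apply $N$. The link goes from the level-$(i-1)$ hub containing the first point to the level-$i$ hub containing the last. Parallel links are kept. Each end of a link is uniformly distributed over its level.

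### 4.2 Nearly Satisfiable Games

**Lemma 2.** *Suppose that the game has value at least $1-\delta$. With probability at least $0.9$, there are at least $\Phi-\Phi/\lambda$ link-disjoint paths from level $0$ to level $t$ that together use at most $n$ hubs of each level, with at most $D$ paths starting in any one site.*

*Proof.* Let $\ell$ be an optimal labeling. Call a level-$i$ hub *planted* if its points $(u,x)$ satisfy $x_{\ell(u)}\equiv0\pmod{q_i}$. Every site contains exactly one planted hub of each level.

Call a location *good* if a random walk of length $2T_t$ from it uses only satisfied edges with probability at least $1/2$. By regularity and Markov's inequality, all but a $4T_t\delta$ fraction of the locations are good.

Let $h$ be a planted hub of level $i<t$, and put $m=DC^i$. Let $I_h$ be the number of links entering $h$, with $I_h=D$ if $i=0$. Let $O_h$ be the number of links from $h$ to planted hubs. These two variables are independent, and $\mathbb EI_h=m$.

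Suppose that the location $u$ of $h$ is good, and condition on a link starting at $h$. Its first point $(u,x)$ has $x_{\ell(u)}\equiv0\pmod{q_{i+1}}$ with probability $1/s$. With probability at least $1/2$, the walk carries this entry to coordinate $\ell(v)$ of its final location $v$. The noise then keeps it with probability $\rho$. Therefore
$$\mathbb EO_h\ge\frac{M_{i+1}}{nq_i}\cdot\frac{\rho}{2s}=4m,$$
and $\Pr[O_h\le2m]\le e^{-m/2}$. For $i\ge1$ we also have
$$\mathbb E\big[I_h\cdot 1_{I_h>2m}\big]=m\Pr[I'\ge2m]\le me^{-m/3},$$
where $I'$ is binomial with one trial fewer than $I_h$. For $i=0$ this expectation is zero. It follows that $\mathbb E[I_h\cdot 1_{I_h>O_h}]\le2me^{-D/3}$.

Start $D$ paths at each planted hub of level $0$, and proceed level by level. At most $I_h$ paths reach a planted hub $h$. If $I_h\le O_h$, extend them along distinct links to planted hubs, and otherwise drop them. The expected number of dropped paths is at most
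$$t\,C^t\,\Phi\,\big(2e^{-D/3}+4T_t\delta\big)\le\frac{\Phi}{10\lambda},$$
where we used $\lambda<(s+1)^{3k+11}$ and $T_t\delta\le\lambda^{-3}$. Markov's inequality completes the proof. ∎

### 4.3 Games of Small Value

Let $L$ and $R$ be sets of hubs of levels $i-1$ and $i$, and let $p_i(L,R)$ be the probability that a random link of layer $i$ goes from $L$ to $R$. Viewing $L$ and $R$ as subsets of $X$, we have
$$p_i(L,R)=\langle A^{T_i}1_L,\,NA^{T_i}1_R\rangle. \tag{2}$$
Call the sampled graph *typical* if the following hold in every layer $i$.

(a) For every $S\subseteq U$, the number of links with exactly one end located in $S$ is at most twice its expectation plus $s|U|$.

(b) Whenever $|L|,|R|\le2ns^{k+1}$, at most $2M_i\,p_i(L,R)+\Phi/s$ links go from $L$ to $R$.

**Lemma 3.** *The graph is typical with probability at least $0.9$.*

*Proof.* By the Chernoff and union bounds, (a) fails with probability at most $t\,2^{|U|}e^{-s|U|}$. Each level has at most $nQ$ hubs, so there are at most $Q^{2ns^{k+1}}$ choices for each of $L$ and $R$. Since $\Phi/s=ns^{k+2}$, property (b) fails with probability at most $t\exp(-ns^{k+1}(s-4\ln Q))$. As $\ln Q=(2k+6)\ln s$, both bounds are below $0.05$ for large $s$. ∎

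For the rest of this section, assume that the game has value at most $\delta$ and that the graph is typical. A random labeling shows that $r\ge1/\delta$, so $n\ge\lambda^3|U|$.

We will follow a flow through the graph by means of tokens. A *run* begins with $D$ tokens at every site. In round $0$, each token moves to a level-$0$ hub of its site. In round $i\ge1$, it crosses a link of layer $i$ leaving its current hub. Tokens may be *discarded* at any time, after which they stay where they are. The other tokens are *live*. The moves are arbitrary, except that no link may be crossed by more than $D$ tokens.

The next lemma says that no run can concentrate the tokens on the time scale of the coming layer.

**Lemma 4.** *Consider a run just before round $i\ge1$. Let $\nu(u)$ be the number of live tokens at location $u$, divided by $\Phi/|U|$. Then $P^{T_i}\nu(u)\le2$ for all but a $1/\lambda$ fraction of the locations.*

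*Proof.* Define $\hat\nu\ge\nu$ in the same way, but counting all tokens. At the start of the run, $\hat\nu$ is identically $1$. Let $W=\{u:P^{T_i}\hat\nu(u)>2\}$ and $\varphi=P^{T_i}1_W$. Then
$$\frac{|W|}{|U|}\le\langle1_W,\,P^{T_i}\hat\nu-1\rangle=\langle\varphi,\hat\nu-1\rangle .$$
The right side is the average, over all tokens, of the change in $\varphi$ between the token's first and current locations. Writing $u_z$ and $v_z$ for the locations of the ends of a link $z$, we obtain
$$\frac{|W|}{|U|}\le\frac D\Phi\sum_{1\le j<i}\ \sum_{z\text{ in layer }j}|\varphi(u_z)-\varphi(v_z)|. \tag{3}$$

Apply (a) to the sets $\{\varphi>\theta\}$ and integrate over $\theta\in[0,1]$. This bounds the inner sum by
$$2M_j\,\mathbb E|\varphi(u)-\varphi(v)|+s|U|,$$
where $u$ is uniform and $v$ is reached from $u$ by $2T_j$ steps of $P$. The spectrum of $P^2$ lies in $[0,1]$, so
$$\mathbb E(\varphi(u)-\varphi(v))^2=2\langle1_W,P^{2T_i}(I-P^{2T_j})1_W\rangle\le2\max_{0\le y\le1}y^{T_i}(1-y^{T_j})\le\frac{2T_j}{T_i}\le\frac2{\lambda^6}.$$
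Here we used $1-y^{T_j}\le T_j(1-y)$ and $y^{T_i}(1-y)\le1/T_i$.

Since $DM_j/\Phi\le DQs\le\lambda$, each layer contributes at most $3\lambda^{-2}+s|U|/n\le4\lambda^{-2}$ to (3). The total is at most $4t\lambda^{-2}\le1/\lambda$. ∎

Combining this with Lemma 1 gives the property that the reduction needs.

**Lemma 5.** *Consider a run just before round $i\ge1$. Let $L$ be a set of level-$(i-1)$ hubs such that, at every location, the number of live tokens is at least $s^2$ times the number of hubs of $L$. Let $R$ be any set of at most $2ns^i$ hubs of level $i$. Then at most $13\Phi/s$ links go from $L$ to $R$.*

*Proof.* Each location has $q_{i-1}n/|U|$ hubs of level $i-1$, so
$$\overline{1_L}(u)\le\frac{D}{s^2q_{i-1}}\,\nu(u)=s^{-(i+3)}\nu(u).$$
By Lemma 4, $P^{T_i}\overline{1_L}\le2s^{-(i+3)}$ at all but a $1/\lambda$ fraction of the locations. The mean of $P^{T_i}\overline{1_R}$ is $|R|/(nq_i)\le2s^{-(k+5)}$. By (2), Lemma 1, and the concavity of $y^{1-\rho}$,
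$$p_i(L,R)\le\big(4s^{-(k+8+i)}\big)^{1-\rho}+\frac2\lambda\le\frac4{q_is^2}+\frac2\lambda,$$
where the last step uses $\rho(k+8+i)\le1$.

We have $|L|\le\Phi/s^2=ns^{k+1}$ and $|R|\le2ns^{k+1}$, so (b) applies. Since $M_i\le\Phi q_is$ and $Qs^2\le\lambda$, the number of links from $L$ to $R$ is at most $8\Phi/s+4\Phi/s+\Phi/s$. ∎

## 5 Hardness of Approximating $\lambda$-CMD

In this section we prove the following gap, using the parameters of Section 4.

**Theorem 2.** *Fix $k\ge1$ and a sufficiently large $\lambda$. There is a randomized polynomial-time reduction from $\mathrm{UG}(\delta)$ to $\lambda$-CMD such that, with probability at least $0.9$:*

(i) *If the game has value at least $1-\delta$, then some $\lambda$-CMD has cost at most $(4k+8)\Phi$.*

(ii) *If the game has value at most $\delta$, then every $\lambda$-CMD has cost greater than $g\Phi$.*

The network is obtained from the layered graph by substituting two gadgets. The *hub gadget* charges a fixed amount for passing flow through a hub, and the *link gadget* makes it expensive to send more than one unit along a link. We allow rational weights until Section 6.

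### 5.1 Hub Gadget

A hub $h$ is represented by two vertices $h^-$ and $h^+$ of demand zero, joined by an edge *from $h^+$ to $h^-$* of weight $D/\lambda$. We call this edge the *gate*. All other edges at $h^-$ will enter it, and all other edges at $h^+$ will leave it. These other edges have weight $1$.

Given a $\lambda$-CMD, let $\mathrm{in}(h)$ and $\mathrm{out}(h)$ be the integer sums of the flow values on the other edges at $h^-$ and at $h^+$, respectively. We say that $h$ is *open* if $0<\mathrm{in}(h)\le\lambda/2$ and *overloaded* if $\mathrm{in}(h)>\lambda/2$.

**Lemma 6.** *If $h$ is open, then $\mathrm{out}(h)\ge\mathrm{in}(h)$ and its gate costs at least $D/2$.*

*Proof.* Balance at $h^-$ forces the gate to carry $\lambda-\mathrm{in}(h)\ge\lambda/2$. Balance at $h^+$ then gives $\mathrm{out}(h)\equiv\mathrm{in}(h)\pmod\lambda$. The inequality follows because $\mathrm{out}(h)\ge0$ and $\mathrm{in}(h)<\lambda$. ∎

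### 5.2 Link Gadget

For links we adapt the textbook transformation that removes edge capacities [1]. A link $z$ of layer $i$, from $h$ to $h'$, is represented by a vertex $z^-$ of demand $1$ and a vertex $z^+$ of demand $-1$. It has two *outer edges* $(h^+,z^-)$ and $(z^+,h'^-)$ of weight $1$, and a *middle edge* $(z^+,z^-)$ of weight $1/(q_is)$.

The balance conditions say exactly that the outer edges carry a common value $a(z)$ and that the middle edge carries $1-a(z)$ modulo $\lambda$. We say that $z$ is *forced* if $a(z)\ge2$.

**Lemma 7.** *The gadget of a forced link of layer $i$ costs at least $\lambda/(2q_is)$.*

*Proof.* The middle edge carries $\lambda+1-a(z)$. Thus either it or an outer edge carries at least $\lambda/2$, and all three edges have weight at least $1/(q_is)$. ∎

### 5.3 Final Construction

For each site, add a *source* of demand $-D$, with an edge of weight $1$ to $h^-$ for every level-$0$ hub $h$ in that site. Add one *sink* of demand $\Phi$, with an edge of weight $1$ from $h^+$ for every level-$t$ hub $h$. Finally, join each source to the sink by a *bypass edge* of weight $gs$. All demands are taken modulo $\lambda$.

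The bypass edges guarantee that a $\lambda$-CMD exists. For fixed $k$, $\lambda$, and $r$, the construction takes polynomial time.

**Lemma 8.** *If the paths of Lemma 2 exist, then there is a $\lambda$-CMD of cost at most $(4k+8)\Phi$.*

*Proof.* For each path, send one unit from the source of its site along the path to the sink. Send the remaining supply of each source on its bypass edge. Reduce these values modulo $\lambda$, and give the gates and middle edges the values that balance requires.

The edges of weight $1$ on the paths cost at most $(2t+2)\Phi$. At most $(t+1)n$ gates carry flow, and each costs at most $D$. No link is forced, so the middle edges cost at most $\sum_iM_i/(q_is)\le t\Phi$. The bypass edges cost at most $gs\Phi/\lambda\le\Phi$. The total is at most $(4t+4)\Phi=(4k+8)\Phi$. ∎

For the converse, we show that a cheap circulation must spread its flow over more hubs at every level, until it opens more than it can pay for.

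**Lemma 9.** *If the game has value at most $\delta$ and the graph is typical, then every $\lambda$-CMD has cost greater than $g\Phi$.*

*Proof.* Suppose that $f$ is a $\lambda$-CMD of cost at most $g\Phi$. The edges entering an overloaded hub cost more than $\lambda/2$. Together with Lemmas 6 and 7, this shows that there are

- at most $2gn$ open hubs,
- at most $2g\Phi/\lambda\le n$ overloaded hubs, and
- at most $2g\Phi q_is/\lambda$ forced links in layer $i$.

We construct a run with the following invariant.

> At the end of round $i$, no overloaded hub holds a live token, and each level-$i$ hub $h$ holds at most $\min(\mathrm{in}(h),\,D/s^i)$ live tokens.

The invariant implies that every hub holding a live token is open. It also implies that no link is crossed by more than $D$ tokens in the next round, as the definition of a run requires.

*Round $0$.* The flow leaving a source is congruent to $D$ modulo $\lambda$, and $D<\lambda$, so this flow is at least $D$. Assign the $D$ tokens of the site to the edges leaving its source, with at most $f(e)$ tokens on each edge $e$.

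Discard the tokens assigned to bypass edges. There are at most $g\Phi/(gs)=\Phi/s$ of them. Move the others to their hubs, each of which receives at most $D$ tokens. Then discard the tokens on overloaded hubs, which number at most $2gD\Phi/\lambda\le\Phi/s$. The invariant now holds.

*Round $i$, for $1\le i\le t$.* We perform three steps.

1. Call a hub *occupied* if it holds a live token. At each location where the number of live tokens is less than $s^2$ times the number of occupied hubs, discard all live tokens. Occupied hubs are open, so we lose at most $s^2\cdot2gn=2\Phi/s$ tokens. Let $L$ be the set of hubs that remain occupied. It satisfies the hypothesis of Lemma 5.

2. Move the live tokens across layer $i$, with at most $a(z)$ tokens on each link $z$. This is possible because $\mathrm{out}(h)\ge\mathrm{in}(h)$ for every $h\in L$, by Lemma 6. Each level-$i$ hub $h'$ receives at most $\mathrm{in}(h')$ tokens. Discard the tokens that crossed forced links. A link leaves a single hub, so it carries at most $D/s^{i-1}$ tokens. The loss is therefore at most
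$$\frac{2g\Phi q_is}{\lambda}\cdot\frac D{s^{i-1}}=\frac{2\Phi s^{3k+10}}\lambda\le\frac{2\Phi}s .$$

3. Let $R$ be the set of level-$i$ hubs that are overloaded or hold more than $D/s^i$ live tokens. Then $|R|\le n+ns^i\le2ns^i$. Discard the live tokens on $R$. They arrived from $L$ on links that are not forced, and hence on distinct links. By Lemma 5, there are at most $13\Phi/s$ of them.

This restores the invariant.

In all, we discard at most $(2+17t)\Phi/s\le\Phi/2$ tokens. Thus at least $\Phi/2$ live tokens remain at level $t$, with at most $D/s^t$ on any hub. The number of open hubs is therefore at least
$$\frac{\Phi/2}{D/s^t}=\frac{ns^{k+1}}2>2gn,$$
a contradiction. ∎

Theorem 2(i) follows from Lemmas 2 and 8, and Theorem 2(ii) follows from Lemmas 3 and 9.

## 6 Unit Weights and Bounded Degree

It remains to put the network $G$ of Section 5 into the form stated in Theorem 1. Represent each demand $d(v)$ by an integer in $\{0,\dots,\lambda-1\}$. Replace $v$ by a directed path that has $d(v)$ vertices of demand $1$, together with one vertex of demand $0$ for each edge incident to $v$. Attach each of these edges to its own vertex on the path. The edges of the new paths have weight $1$, and we call them *local*.

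Let $K$ be the least positive multiple of $\lambda Qs$ that is at least $\lambda$ times the number of local edges. For every edge $e$ of $G$, the number $K\cdot wt(e)$ is a positive integer. Replace $e$ by a directed path of this many edges of weight $1$, whose interior vertices have demand $0$.

The resulting network $G'$ has polynomial size, maximum degree three, unit weights, and demands in $\{0,1\}$. It is acyclic, because every vertex of $G$ has only incoming edges or only outgoing edges. Write $\mathrm{opt}$ for the minimum cost of a $\lambda$-CMD.

**Lemma 10.** $K\cdot\mathrm{opt}(G)\le\mathrm{opt}(G')\le K\cdot(\mathrm{opt}(G)+1)$.

*Proof.* A $\lambda$-CMD of $G'$ is constant on each subdivided edge. Summing the balance conditions over the path that replaces a vertex shows that these constants form a $\lambda$-CMD of $G$. This proves the first inequality. Conversely, a $\lambda$-CMD of $G$ extends to $G'$ by solving the balance conditions in order along each path. The local edges cost at most $K$ in total. ∎

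*Proof of Theorem 1.* Given $\varepsilon>0$, choose $k$ with $k/(3k+11)>1/3-\varepsilon$. By Theorem 2 and Lemma 10, with probability at least $0.9$, the optimum of $G'$ is at most $K(4k+9)\Phi$ if the game has value at least $1-\delta$, and it exceeds $Kg\Phi$ if the game has value at most $\delta$. The ratio of these two thresholds is
$$\frac{\lfloor\lambda^{1/(3k+11)}\rfloor^k}{4k+9},$$
which exceeds $\lambda^{1/3-\varepsilon}$ for all sufficiently large $\lambda$. A $\lambda^{1/3-\varepsilon}$-approximation applied to $G'$ therefore decides $\mathrm{UG}(\delta)$ with bounded error. ∎

## References

1. R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications.* Prentice-Hall, 1993.
2. D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula. Approximability of capacitated network design. *Algorithmica*, 72:493–514, 2015. arXiv:1009.5734.
3. P. Dasler and D. M. Mount. Modular circulation and applications to traffic management. In *Proc. WADS*, 2017. Journal version in *Algorithmica*, doi:10.1007/s00453-018-0491-9.
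4. I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 34:1129–1146, 2005.
5. G. Even, G. Kortsarz, and W. Slany. On network design problems: Fixed cost flows and the covering Steiner problem. *ACM Trans. Algorithms*, 1:74–101, 2005.
6. M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24:296–317, 1995.
7. S. Khot. On the power of unique 2-prover 1-round games. In *Proc. 34th STOC*, pages 767–775, 2002.
8. S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 37:319–357, 2007.
9. E. Lee and P. Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. In *Proc. ITCS*, 2024. arXiv:2309.04099.
10. E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.*, 171:295–341, 2010.
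11. R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
12. OpenAI. The Unique Games Theorem. Preprint, September 2026. github.com/openai/math.
13. P. Raghavendra and D. Steurer. Graph expansion and the Unique Games Conjecture. In *Proc. 42nd STOC*, pages 755–764, 2010.
14. E. M. Reingold and R. E. Tarjan. On a greedy heuristic for complete matching. *SIAM J. Comput.*, 10:676–681, 1981.
15. O. Reingold, S. Vadhan, and A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders. *Ann. of Math.*, 155:157–187, 2002.
16. L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proc. 33rd STOC*, pages 453–461, 2001.
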